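# Interval Prediction for Strings of LPV Agents with Uncertain Lag: Bounded Widths Require a Hidden Cooperativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval prediction is studied for a string of stable linear parameter-varying agents with unit static gain, each driven by the scalar output of its predecessor. The parameters vary arbitrarily in time, independently for each agent, and they affect the mean lag of the agent. It is proved that if the exact reachable intervals are bounded uniformly in the length of the string, then the string preserves order after two fixed smoothing filters. Under a nondegeneracy condition the converse holds, and the widths grow either at most linearly or exponentially. Under the same condition they grow exponentially as soon as one frozen agent has only oscillatory dominant poles, however small the uncertainty is. For a linear car-following model with uncertain speed and spacing gains and a moderate relative-speed gain, an exact alternative follows: either a cooperative predictor gives uniformly bounded intervals, or every predictor diverges exponentially along the string.

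## I. Introduction

An interval predictor encloses all trajectories of an uncertain system without using measurements. Most designs rely on cooperativity, which is obtained, when needed, by a change of coordinates [2]–[4]. Leurent, Efimov, Raïssi and Perruquetti [1] used this approach for linear parameter-varying (LPV) systems and applied it to interacting vehicles with unknown behavioural parameters. They assume a Metzler nominal matrix, which they obtain by selecting a nominal driver with real eigenvalues. A similar hypothesis is used in [5]. For time-invariant systems the tightest intervals can be computed without it [6], so cooperativity looks like a restriction of the method.

Its cost is most visible in a string of vehicles, where each link multiplies the overestimation made at the previous one. A link with unit static gain does not amplify peaks exactly when its impulse response is nonnegative [7]–[9]. Sufficient conditions for peak bounds in nonlinear strings are given, for example, in [10], [11]. But non-amplification at each link is much more than boundedness of the whole string. As has long been known for difference schemes [12], the powers of a sign-changing convolution can stay bounded in the maximum norm. One may therefore expect a better predictor to dispense with cooperativity.

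The objective of this paper is to show that this is impossible once the lag of the agents is uncertain and time-varying. The results concern the exact reachable intervals, so they constrain every predictor, whatever its dimension or set representation. Under Assumptions 1–3 below:

- The widths are uniformly bounded if and only if the string is a positive operator between two fixed filters. They grow either at most linearly or exponentially (Theorem 1).
- To avoid exponential growth, the usual frequency test of string stability must hold on every vertical line to the right of the spectrum (Theorem 2). A strict form of this test is sufficient for a small uncertainty in the reaction speed (Proposition 1).

For the linear driver model of [1] with a moderate relative-speed gain, uniform bounds then exist if and only if all admissible drivers have real poles (Theorem 3).

We are not aware of an earlier converse of this kind. The inequality in Theorem 2 is the classical ridge property of Laplace transforms of positive measures [13]. Its relation to the positivity of high powers is known for power series [14], and the first half of Proposition 1 adapts that argument.

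## II. Preliminaries

Signals are defined on $\mathbb R$. We write $\langle f,g\rangle=\int fg\,dt$ and $(\tau_rf)(t)=f(t-r)$. Unless another space is named, $\|\cdot\|$ is the $L_\infty$ norm or the norm it induces. The letter $M$ denotes constants that may change from line to line. The operator $H_a$ is convolution with $h_a(t)=\frac a2e^{-a|t|}$.

A *pulse* is a probability density bounded by $Me^{-\eta|t|}$ for some $\eta>0$. A *front* is a function $u:\mathbb R\to[0,1]$ with $|u(t)-1_{t\ge0}|\le Me^{-\eta|t|}$.

### A. Positive operators

**Lemma 1** (Harris' theorem [15]). *Let $P$ be a Markov kernel on $\mathbb R$ and $V(t)=e^{\eta|t|}$. Suppose that $PV\le\rho V+M$ with $\rho<1$, and that for $t$ in any bounded set the measures $P(t,\cdot)$ dominate a common nonzero measure. Then there are an invariant probability $\mu$ and $\rho'<1$ such that $\int V\,d|P^m(t,\cdot)-\mu|\le M\rho'^mV(t)$.*

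**Lemma 2** (Krein–Rutman theorem [16]). *Let $\mathcal C$ be a closed convex cone in a real Banach space, with $\mathcal C\cap(-\mathcal C)=\{0\}$ and $\mathcal C-\mathcal C$ dense. Let $Z,Z_0$ be bounded operators such that $Z\mathcal C\subset\mathcal C$, $Z-Z_0$ is compact, and the spectral radius $r$ of $Z$ exceeds the norm of $Z_0$. Then $Zu=ru$ and $Z^*\mu=r\mu$ for some nonzero $u\in\mathcal C$ and some nonzero functional $\mu$ that is nonnegative on $\mathcal C$.*

### B. Convolutions and kernels

**Lemma 3** (Wiener [17]). *If the Fourier transforms of the members of an ideal of $L_1(\mathbb R)$ have no common zero, then the ideal contains every integrable function whose transform has compact support.*

We also use an elementary *path estimate*. Consider a product of $m$ operators whose kernels satisfy $\int e^{\eta|t-s|}|k(t,ds)|\le M$. Its kernel is an integral over paths $t=t_0,t_1,\dots,t_m$. The paths with $\sum|t_j-t_{j-1}|\ge\ell$ carry absolute mass at most $M^me^{-\eta\ell}$.

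## III. Problem statement

Consider the string
$$\dot x_i=A(\theta_i(t))\,(x_i-e\,y_{i-1}),\qquad y_i=Cx_i,\qquad i=1,\dots,N.\tag{1}$$
Here $x_i\in\mathbb R^{n_x}$, the outputs are scalar, $y_0$ is the signal of the leader, and $Ce=1$. This form means that all parameter values share the equilibria $x_i=ey_{i-1}$, as when a platoon is translated along the road. The $\theta_i$ are arbitrary measurable functions with values in a compact convex set $\Pi$, and $A$ is affine. The frozen transfer function and its mean lag are
$$G_\theta(s)=-C(sI-A(\theta))^{-1}A(\theta)e,\qquad T(\theta)=-G_\theta'(0).$$

**Assumption 1.** There is $\sigma>0$ such that the transition matrices of $\dot x=A(\theta(t))x$ satisfy $|\Phi_\theta(t,s)|\le Me^{-\sigma(t-s)}$ for all $\theta(\cdot)$ and $t\ge s$.

**Assumption 2.** The lag $T$ is not constant on $\Pi$.

**Assumption 3.** If $s\ne0$ is real or purely imaginary, and is not an eigenvalue of all the $A(\theta)$, then the rational function $\theta\mapsto G_\theta(s)$ is not constant on $\Pi$.

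Assumption 1 is robust stability of a single agent. Assumptions 2 and 3 say that the uncertainty affects the response. They put no lower bound on its size.

### A. The goal

Let $\gamma_N$ be the supremum of $|y_N(t)|$ over $t\ge0$, all parameter trajectories and all $|y_0|\le1$, with zero initial states. Any valid interval predictor for these data has widths whose supremum is at least $2\gamma_N$. The goal is to determine when $\gamma_N$ is bounded and when it grows exponentially.

An agent acts on bounded signals as the *stage*
$$(K_\theta f)(t)=\int_{-\infty}^tk_\theta(t,s)f(s)\,ds,\qquad k_\theta(t,s)=-C\Phi_\theta(t,s)A(\theta(s))e.$$
The value $k_\theta(t,s)$ depends only on $\theta$ on $[s,t]$, and
$$|k_\theta(t,s)|\le Me^{-\sigma(t-s)},\qquad K_\theta1=1,\qquad\tau_rK_\theta=K_{\tau_r\theta}\tau_r.\tag{2}$$
By shifting time, $\gamma_N=\sup\|K_{\theta_N}\cdots K_{\theta_1}\|$. This sequence is submultiplicative, so
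$$\gamma_*=\lim_{N\to\infty}\gamma_N^{1/N}\ge1,\qquad\gamma_N\ge\gamma_*^N.$$
Let $\mathcal S$ be the set of finite products of stages and shifts, including the identity.

### B. A motivation example

**Example.** For a small $\bar\theta>0$, consider
$$\ddot y_i+(3+\theta_i)\dot y_i+3y_i=3y_{i-1},\qquad\theta_i\in[0,\bar\theta].$$
The poles are complex. A predictor that passes only an interval from each agent to the next multiplies the steady-state width, at every link, by at least $\coth(\pi\sqrt3/2)>1$. This is the $L_1$ norm of the impulse response for $\theta_i=0$.

For constant parameters this growth is an artefact. Indeed, $\hat f(\omega)=\prod_ie^{\mathrm i\omega T(\theta_i)}G_{\theta_i}(\mathrm i\omega)$ satisfies $|\hat f|\le(1+\omega^2/3)^{-N/2}$ and $|\hat f'|\le MN|\omega||\hat f|$. Carlson's inequality $\|f\|_1^2\le M\|\hat f\|_2\|\hat f'\|_2$ then bounds the true gain independently of $N$. The question is whether such a bound survives small time variations of the $\theta_i$.

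## IV. Conditions for scalable interval prediction

### A. Hidden cooperativity

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $\gamma_*=1$, then there are a pulse $\mu$ and a front $u$ such that*
$$0\le\langle\mu,Su\rangle\le1\quad\text{for all }S\in\mathcal S.\tag{3}$$

*(b) If $\sup_N\gamma_N<\infty$, then there are pulses $\mu,\varphi$ such that*
$$\langle\mu,S\varphi\rangle\ge0\quad\text{for all }S\in\mathcal S.\tag{4}$$

*(c) Under Assumption 3 in addition, (3) implies $\gamma_N\le MN$, and (4) implies $\sup_N\gamma_N<\infty$.*

Since $\mathcal S$ contains the shifts, (4) says that the map $f\mapsto\mu(-\cdot)*S(\varphi*f)$ preserves pointwise order. The same two noncausal filters serve for every length and all parameter trajectories. Condition (3) says that the filtered step response never overshoots or undershoots.

The idea of the proof is that an uncertain lag allows the string to hold a value, restore the shape of a front and use that front again. Any overshoot can then be compounded.

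*Proof.* **Step 1: Markov chains inside the string.** Let $\mathcal S^+$ consist of the products of stages, shifts and operators $H_a$. Since $H_a$ is an average of shifts, (2) shows that a member of $\mathcal S^+$ containing $N$ stages has norm at most $\gamma_N$.

Choose $\vartheta_\pm\in\Pi$ with $T(\vartheta_\pm)=T_c\mp\delta$, where $\delta>0$. For $\theta(\cdot)$ taking these two values, put $Q_\theta=K_\theta H_a\tau_{-T_c}$. Its kernel is
$$q_\theta(t,s)=\int k_\theta(t,r)h_a(r+T_c-s)\,dr.$$
The function $\ln h_a$ is $a$-Lipschitz. Hence (2) gives, uniformly in $\theta,t,s$,
$$q_\theta(t,s)=(1+O(a))\,h_a(t-s).\tag{5}$$
In the same way, for small $a$,
$$|q_\theta(t,s)-q_{\theta'}(t,s)|\le Me^{-\sigma\ell/2}h_a(t-s)\quad\text{if }\theta=\theta'\text{ on }[t-\ell,t].\tag{6}$$
Thus, for small $a$, $Q_\theta$ is the transition operator of a Markov chain $X_j$ on $\mathbb R$. Its drift is
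$$\int q_\theta(t,s)(s-t)\,ds=T_c-\int k_\theta(t,r)(t-r)\,dr,$$
which does not depend on $a$. Fix $L$ so that, at distance at least $L$ from all switches, the drift is within $\delta/4$ of $\pm\delta$ where $\theta=\vartheta_\pm$.

Next fix $a$ so small that $\frac12h_a\le q_\theta\le2h_a$ and $1/(2a)\ge L+\delta$. Then
$$\mathbb E_t|X_1-x|\ge L+\delta\quad\text{for all }t,x.\tag{7}$$
By Taylor's formula there are $0<\eta\le\min(a,\sigma)/4$ and $\rho<1$ such that, for any random variable $\Delta$,
$$|\Delta|\le|X_1-t|+\delta,\quad\mathbb E_t\Delta\le-\delta/4\quad\Longrightarrow\quad\mathbb E_te^{\eta\Delta}\le\rho.\tag{8}$$

Let $P$ and $R$ be the operators $Q_\theta$ with a single switch at $0$, with drift towards $0$ for $P$ and away from $0$ for $R$.

For $R$ we have $\mathbb E_t|X_1|\ge|t|+3\delta/4$. This follows from (7) when $|t|<L$ and from Jensen's inequality otherwise. So (8) gives
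$$Re^{-\eta|\cdot|}\le\rho\,e^{-\eta|\cdot|}.\tag{9}$$
For $P$ we have $\mathbb E_t|X_1|-|t|\to-\delta$ as $|t|\to\infty$. By (5), (8) and Lemma 1, after increasing $\rho$,
$$\int e^{\eta|s|}\,d|P^m(t,\cdot)-\mu|\le M\rho^me^{\eta|t|}.\tag{10}$$
Invariance and $q_\theta\le2h_a$ show that $\mu$ is a pulse.

**Step 2: proof of (a).** Put $\chi_\lambda(t)=e^{\lambda t}1_{t<0}$ for $|\lambda|\le\eta$. Let $b(\lambda)=e^{-\delta\lambda+O(\lambda^2)}$ be the moment generating function of one step when $\theta\equiv\vartheta_-$. By (5) and (6),
$$|R\chi_\lambda-b(\lambda)\chi_\lambda|\le Me^{-\eta|t|}.$$
Insert this bound and (9) in the identity
$$R^n\chi_\lambda=b^n\chi_\lambda+\sum_{j<n}b^{n-1-j}R^j(R\chi_\lambda-b\chi_\lambda).$$
For $\lambda=0$ it follows that $v=\lim R^n\chi_0$ exists, with
$$|R^n\chi_0-v|\le M\rho^ne^{-\eta|t|}.\tag{11}$$
In particular, $u=1-v$ is a front. For small $\epsilon>0$ and $w(t)=e^{-\epsilon t}$, the same identity gives
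$$R^n\chi_{\pm\epsilon}\le Mb(\pm\epsilon)^nw.\tag{12}$$

Let $\mathcal X$ be the Banach space with norm $\|f/w\|$. We claim that, for suitable $\kappa$ and $\epsilon$,
$$U_n=R^n\tau_{-\delta n}P^m,\qquad m=\lceil\kappa n\rceil,$$
converges in operator norm on $\mathcal X$ to the map $f\mapsto\langle\mu,f\rangle v$.

Take $|f|\le w$ and put $g=P^mf$. There are $c_1,c_2>0$, independent of $\epsilon$, such that
$$|g(x)|\le e^{c_1\epsilon m}e^{-\epsilon x},\qquad|g(x)-\langle\mu,f\rangle|\le Me^{-c_2\epsilon m}e^{\epsilon|x|}.$$
The first bound follows from $Pw\le(1+c_1\epsilon)w$. The second follows from (10) and Hölder's inequality, with $c_2=-\eta^{-1}\ln\rho$.

Now $U_nf(t)=\mathbb E_tg(X_n+\delta n)$ for the chain $R$. Use the second bound on $\{X_n<0\}$ and the first on $\{X_n\ge0\}$:
$$|U_nf-\langle\mu,f\rangle R^n\chi_0|\le Me^{-c_2\epsilon m}\sum_{\lambda=\pm\epsilon}e^{\lambda\delta n}R^n\chi_\lambda+e^{c_1\epsilon m-\epsilon\delta n}R^ne^{-\epsilon|\cdot|}.$$
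By (9) and Jensen's inequality, $R^ne^{-\epsilon|\cdot|}\le w$. With (12), the right side is therefore at most
$$M\left(e^{-c_2\epsilon m+c_3\epsilon^2n}+e^{c_1\epsilon m-\epsilon\delta n}\right)w,$$
where $c_3>0$ does not depend on $\epsilon$. Choose $\kappa=\delta/(2c_1)$ and then a small $\epsilon<c_2\kappa/c_3$. Together with (11), this proves the claim.

Suppose that $\beta=\langle\mu,Sv\rangle>1$ for some $S\in\mathcal S$. The operator $S$ is bounded on $\mathcal X$. Hence $U_nS$ converges in norm to a rank-one operator with eigenvalue $\beta$ and eigenvector $v$. For large $n$, it has a simple eigenvalue $\beta_n$ close to $\beta$, with spectral projection close to the limiting one, and the rest of its spectrum lies in $|z|<1/2$. For one such $n$,
$$\langle\mu,S(U_nS)^jv\rangle=c\,\beta_n^j+O(1)\quad(j\to\infty),\qquad c\ne0,\quad|\beta_n|>1.$$
The operator on the left belongs to $\mathcal S^+$ and contains $O(j)$ stages. Since $\|v\|\le1$ and $\mu$ is a probability density, this forces $\gamma_*>1$.

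Thus $\gamma_*=1$ implies $\langle\mu,Sv\rangle\le1$. The estimates used above hold equally with the two half-lines exchanged, which gives $\langle\mu,Su\rangle\le1$. The two numbers add up to $\langle\mu,S1\rangle=1$, and (3) follows.

**Step 3: a chain with three outcomes.** Put $r_j=r_0+\delta j/2$, with $r_0$ large. At step $j$, use the operator $Q_\theta$ whose drift points towards $0$ on $(-r_j,r_j)$ and away from $0$ outside. Then $\Psi_ng(t)=\mathbb E_tg(X_n)$ defines a member of $\mathcal S^+$.

If $X_j\ge L$, the conditional mean increment of $|X_j-r_j|$ is at least $\delta/4$, by the argument used for (9). Hence $Y_j=e^{-\eta|X_j-r_j|}$ satisfies
$$\mathbb E[Y_{j+1}\mid X_j]\le\rho Y_j+Me^{-\eta r_j},$$
where the last term covers the case $X_j<L$. So, for some $\rho_1<1$,
$$\mathbb E_tY_j\le M\rho_1^j\,(Y_0+e^{-\eta r_0}).\tag{13}$$
The probability that $X_j-r_j$ changes sign at step $j$ is at most $M\,\mathbb E_tY_j$. The same estimates hold at $-r_j$. Almost surely, therefore, the chain eventually stays in one of the three regions, and its distance from $\pm r_j$ tends to infinity.

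The martingale part of $X_j$ is $o(j)$ almost surely. In the outer regions the drift tends to $\pm\delta$. In the middle region it eventually points towards $0$ whenever $|X_j|\ge L$. Considering the last time at which $X_j<L$, and the last at which $X_j>-L$, gives $X_j=o(j)$ there. Consequently $X_j/j\to l\delta$ for some random $l\in\{-1,0,1\}$.

Let $u_l(t)$ be the probability of outcome $l$ when $X_0=t$. Then $\sum_lu_l=1$. By (13), $u_0>0$ on $[-1,1]$ if $r_0$ is large. For large $|t|$, outcome $0$ requires a crossing of $\pm r_j$. For small $c>0$, a crossing before step $c|t|$ has exponentially small probability by the path estimate, and a later crossing has exponentially small probability by (13). Thus $\varphi=u_0/\int u_0$ is a pulse.

**Step 4: proof of (b).** By hypothesis,
$$\Gamma=\sup\{\langle\mu,S'f\rangle:\ S'\in\mathcal S^+,\ \|f\|\le1\}$$
lies in $[1,\infty)$. Choose $S',f$ with $\Gamma'=\langle\mu,S'f\rangle$ close to $\Gamma$. By (10), $P^mS'f\to\Gamma'$ uniformly on $|x|\le c_2m/2$.

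Fix signs $\varsigma_l$ and put $m=\lceil\kappa'n\rceil$. In every stage of $P^mS'$, replace the parameter on each window $|t-l\delta n|<\delta n/2$ by its translate by $l\delta n$. Call the resulting operator $S'_n\in\mathcal S^+$. Let $f_n=\varsigma_l\tau_{l\delta n}f$ on these three windows and $f_n=0$ elsewhere.

For small $\kappa'$, the path estimate shows that paths of length at least $\delta n/4$ contribute $o(1)$. Shorter paths starting within $c_2m/2$ of $l\delta n$ remain in their window. Hence $S'_nf_n\to\varsigma_l\Gamma'$ uniformly on $|x-l\delta n|\le c_2m/2$.

The functions $S'_nf_n$ are bounded by $\sup_N\gamma_N$. Step 3 then gives
$$\Psi_nS'_nf_n\to\Gamma'\sum_l\varsigma_lu_l$$
pointwise and boundedly. Apply $\langle\mu,S\,\cdot\rangle$ and choose the signs to obtain
$$\Gamma'\sum_l|\langle\mu,Su_l\rangle|\le\Gamma.$$
Let $\Gamma'\to\Gamma$. The three numbers $\langle\mu,Su_l\rangle$ have sum $1$, and their absolute values have sum at most $1$. All of them are therefore nonnegative, which proves (4).

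**Step 5: proof of (c).** In case (4), put $q=1$. In case (3), put $q=\infty$ and $\varphi=u-\tau_1u$, which decays exponentially and has integral $1$. In both cases
$$\sup_{S\in\mathcal S}\big\|r\mapsto\langle\mu',S\tau_r\varphi'\rangle\big\|_{L_q}<\infty\tag{14}$$
for $\mu'\in\{\mu,K_\theta^*\mu\}$ and $\varphi'\in\{\varphi,K_{\theta'}\varphi\}$. For $q=1$, this is because the function is nonnegative with integral $\int\varphi'$. For $q=\infty$, it is bounded by $1$. By Minkowski's inequality, (14) extends to all pairs from the two ideals of $L_1$ generated by these families.

These ideals satisfy the hypothesis of Lemma 3. Suppose that the transforms of $\varphi$ and of all $K_\theta\varphi$ vanish at $\omega$. Then $\omega\ne0$. Choose $\vartheta,\vartheta'$ with $G_\vartheta(\mathrm i\omega)\ne G_{\vartheta'}(\mathrm i\omega)$. Let $\theta=\vartheta'$ on $[-\ell,\ell]$ and $\theta=\vartheta$ elsewhere. By (2), the function
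$$\psi(s)=\int e^{-\mathrm i\omega t}(k_\theta-k_\vartheta)(t,s)\,dt$$
is integrable and annihilates all shifts of $\varphi$. The transform of $\varphi$ has isolated zeros, so $\psi=0$ almost everywhere. But for $|s|\le1$,
$$\psi(s)=e^{-\mathrm i\omega s}\big(G_{\vartheta'}(\mathrm i\omega)-G_\vartheta(\mathrm i\omega)\big)+O(e^{-\sigma\ell}),$$
which is a contradiction for large $\ell$. For the other ideal, the same argument applies to $(K_\theta-K_\vartheta)e^{-\mathrm i\omega t}$.

Hence (14) holds with $\mu'=\varphi'=F$ for any Fejér kernel $F$. Denote the corresponding convolution also by $F$. The outputs $K_\theta f$ with $\|f\|\le1$ are uniformly bounded and uniformly Lipschitz, so $F$ can be chosen with $\|(I-F)K_\theta\|\le1/8$ for all $\theta$. For a product $S_N$ of $N$ stages,
$$S_NK_\theta=(I-F)S_NK_\theta+FS_N(I-F)K_\theta+FS_NFK_\theta.$$
Therefore
$$\gamma_{N+1}\le\tfrac14\gamma_N+\gamma_1\sup_{S_N}\|FS_NF\|.\tag{15}$$
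For $q=1$, the last supremum is bounded by (14), and so is $\gamma_N$.

For $q=\infty$, the kernel of $FS_NF$ is bounded pointwise. By the path estimate, the kernel of $S_N$ has absolute mass at most $1$ on $t-s>MN$. Hence, for any $\ell>0$,
$$\|FS_NF\|\le M(N+\ell)+1+2\gamma_N\int_{|t|>\ell}F.$$
For large fixed $\ell$, (15) becomes $\gamma_{N+1}\le\gamma_N/2+MN$. Thus $\gamma_N=O(N)$. ∎

### B. A frequency test

The filters in Theorem 1 may be very slow, so (3) could seem to constrain low frequencies only. The next result shows that it constrains the dominant poles. Let $\alpha(\theta)$ be the largest real part of the eigenvalues of $A(\theta)$. Poles with this real part are called *dominant*.

**Theorem 2.** *Let Assumptions 1–3 hold and $\gamma_*=1$. Then for every $\theta\in\Pi$,*
$$|G_\theta(\lambda+\mathrm i\omega)|\le G_\theta(\lambda)\quad\text{for all }\lambda>\alpha(\theta),\ \omega\in\mathbb R.\tag{16}$$
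*In particular, $G_\theta$ has no real zero greater than $\alpha(\theta)$, and if it has a dominant pole, then it has a real one.*

*Proof.* Fix a point of $\Pi$ and a number $\sigma>0$ smaller than the value of $-\alpha$ there. Replace $\Pi$ by its intersection with a small ball around this point. A quadratic Lyapunov function gives Assumption 1 with this $\sigma$. Condition (3) remains true. Assumption 3 also persists, since a rational function that is locally constant on a convex set is constant. It suffices to prove (16) for $\lambda>-\sigma$.

Let $\mathcal X_\lambda=\{f:e^{-\lambda t}f\in L_2\}$, whose dual is $\mathcal X_{-\lambda}$. Stages are bounded on $\mathcal X_\lambda$ for $\lambda>-\sigma$. Let $\Lambda$ be the set of $\lambda>-\sigma$ for which there are nonzero functions $u,\mu$ such that:

- $u\in\mathcal X_{\lambda'}$ and $\mu\in\mathcal X_{-\lambda'}$ for all $\lambda'$ near $\lambda$;
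- $\langle\mu,Su\rangle\ge0$ for all $S\in\mathcal S$.

The set $\Lambda$ is open. The pairs $(\mu,u)$ and $(\mu,1-u)$ from (3) show that it contains all small positive and all small negative numbers.

**Step 1: (16) holds on $\Lambda$.** For constant $\theta$, the function $r\mapsto\langle\mu,\tau_{-r}K_\theta^nu\rangle$ is nonnegative. Its two-sided Laplace transform is $D(s)G_\theta(s)^n$, where
$$D(s)=\int\mu(t)e^{st}dt\int u(t)e^{-st}dt$$
is analytic and not identically zero in a strip around $\operatorname{Re}s=\lambda$. On this line,
$$|D(s)|\,|G_\theta(s)|^n\le D(\lambda)G_\theta(\lambda)^n.$$
The cases $n=0,1$ give $D(\lambda)>0$ and $G_\theta(\lambda)\ge0$. Taking $n$th roots and letting $n\to\infty$ gives (16) away from the zeros of $D$, and continuity gives it everywhere.

**Step 2: an operator with an isolated eigenvalue.** Let $\lambda_*>-\sigma$ be a nonzero limit point of $\Lambda$. By continuity, (16) holds at $\lambda_*$. By Assumption 3 there are $\vartheta_0,\vartheta_1$ with
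$$0\le g_0=G_{\vartheta_0}(\lambda_*)<g_1=G_{\vartheta_1}(\lambda_*).$$
Let $\theta=\vartheta_1$ on $[-\ell/a,\ell/a]$ and $\theta=\vartheta_0$ elsewhere, where $\ell$ and $a$ are chosen below. Let $E$ be convolution with $e^{\lambda_*t}h_a(t)$, and put
$$Z=EK_\theta E,\qquad Z_0=EK_{\vartheta_0}E.$$
By (16), the norm of $Z_0$ on $\mathcal X_{\lambda_*}$ is $g_0$. Moreover,
$$|(k_\theta-k_{\vartheta_0})(t,s)|\le Me^{-\sigma t}1_{t\ge-\ell/a}\;e^{\sigma s}1_{s\le\ell/a}.$$
Thus $K_\theta-K_{\vartheta_0}$ is Hilbert–Schmidt from $\mathcal X_\lambda$ to $\mathcal X_{\lambda'}$ for any $\lambda,\lambda'>-\sigma$.

Conjugation by $e^{\lambda_*t}$ turns $Z$ into an operator $H_a\tilde KH_a$ on $L_2$. As in (5), the kernel of $\tilde KH_a$ is $((\tilde K1)(t)+O(a))h_a(t-s)$. Put $V_\ell=g_0+(g_1-g_0)1_{[-\ell,\ell]}$. The function $\tilde K1-V_{\ell/a}$ consists of two exponentially decaying transients, so its $L_2$ norm is bounded. Since $\|h_a\|_2=O(\sqrt a)$,
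$$H_a\tilde KH_a=H_aV_{\ell/a}H_a+O(\sqrt a)$$
in operator norm on $L_2$.

The first term on the right is unitarily equivalent to $H_1V_\ell H_1$. This operator is self-adjoint, is a compact perturbation of $g_0H_1^2$, and has norm tending to $g_1$ as $\ell\to\infty$. Fix $\ell$ so that it has an isolated eigenvalue $r_1>g_0$, and fix $r_0\in(g_0,r_1)$.

For small $a$, the operator $Z$ has a nonzero spectral projection near $r_1$. Fix such an $a$. The conjugates of $Z$ and $Z_0$ by $e^{\lambda t}$ are norm continuous in $\lambda$ near $\lambda_*$. So there is an open interval $\mathcal I\ni\lambda_*$ such that, on every $\mathcal X_\lambda$ with $\lambda\in\mathcal I$, the spectral radius of $Z$ exceeds $r_0$ and the norm of $Z_0$ is less than $r_0$.

**Step 3: continuation.** Take $\lambda\in\mathcal I\cap\Lambda$ with its pair $(\mu,u)$. Let $\mathcal C\subset\mathcal X_\lambda$ be the closed convex cone generated by $\{Su:S\in\mathcal S\}$.

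The Fourier transforms of $e^{-\lambda t}u$ and $e^{\lambda t}\mu$ are nonzero almost everywhere. The shifts of $u$ therefore span a dense subspace. If $\pm f\in\mathcal C$, then $\langle\mu,\tau_rf\rangle=0$ for all $r$, whence $f=0$. The cone is invariant under $\mathcal S$, and also under $E$, which is an integral of shifts with positive weights.

Lemma 2 gives nonzero $u',\mu'$ and $r>r_0$ such that $Zu'=ru'$, $Z^*\mu'=r\mu'$, and $\langle\mu',Su'\rangle\ge0$ for all $S\in\mathcal S$. Now
$$u'=\sum_{j\ge0}r^{-j-1}Z_0^j(Z-Z_0)u'.$$
By Step 2, this series converges in $\mathcal X_{\lambda'}$ for every $\lambda'\in\mathcal I$. The adjoint series likewise gives $\mu'\in\mathcal X_{-\lambda'}$. Hence $\lambda_*\in\Lambda$.

By connectedness, $\Lambda$ contains $(-\sigma,0)$ and $(0,\infty)$. Step 1 and continuity at $0$ prove (16). A real zero greater than $\alpha(\theta)$ would force $G_\theta\equiv0$. Finally, if there is a dominant pole, then (16) gives $G_\theta(\lambda)\to\infty$ as $\lambda\downarrow\alpha(\theta)$. ∎

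**Example (continued).** Assumptions 1–3 hold, with $T(\theta)=1+\theta/3$, and there is no real pole. Hence $\gamma_*>1$ for arbitrarily small $\bar\theta>0$. With time-varying parameters, the exact intervals themselves grow exponentially.

**Remark 1.** The theorems give no estimate of $\gamma_*-1$, which may be extremely small when the uncertainty is small. They do not assert that an existing predictor attains the exact rate.

Apart from its boundary cases, the test (16) cannot be strengthened.

**Proposition 1.** *Let $A(\theta)=\theta A_0$ with $A_0$ Hurwitz, $\Pi=[1-\varepsilon,1+\varepsilon]$ and $G=G_1$. Suppose that $G$ has a simple real pole $\alpha$ strictly to the right of its other poles. Suppose also that $(\ln G)''(\lambda)>0$ and $|G(\lambda+\mathrm i\omega)|<G(\lambda)$ for all $\lambda>\alpha$ and $\omega\ne0$. Then there are $n$ and $\varepsilon>0$ such that every product of $n$ stages has a nonnegative kernel. Consequently $\gamma_n=1$ and $\sup_N\gamma_N<\infty$.*

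*Proof.* Let $g$ be the impulse response of $G$, and let $d$ be its relative degree. Put
$$\psi_\lambda(\xi)=G(\lambda+\mathrm i(\lambda-\alpha)\xi)/G(\lambda).$$
As $\lambda\to\alpha$ or $\lambda\to\infty$, this function tends to $(1+\mathrm i\xi)^{-1}$ or $(1+\mathrm i\xi)^{-d}$ respectively, locally uniformly in $|\operatorname{Im}\xi|<1$. Factoring out the pole $\alpha$ gives $|\psi_\lambda(\xi)|\le M/(1+|\xi|)$ for real $\xi$. By compactness and the strict inequalities, $|\psi_\lambda(\xi)|\le(1+c\xi^2)^{-1/2}$ for some $c>0$. Also, $v_\lambda=(\lambda-\alpha)^2(\ln G)''(\lambda)$ stays between two positive constants.

Given $t>0$, choose $\lambda$ with $t=-n(\ln G)'(\lambda)$. By Laplace inversion, $g^{*n}(t)$ is a positive multiple of
$$\sqrt n\int\big(\psi_\lambda(\xi)e^{-\xi\psi_\lambda'(0)}\big)^nd\xi.$$
After the substitution $\xi\to\xi/\sqrt n$, dominated convergence shows that this equals $\sqrt{2\pi/v_\lambda}+o(1)$, uniformly in $\lambda$. Fix $n\ge2$ such that $g^{*n}>0$ on $(0,\infty)$.

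The kernel of $n$ stages is the integral, over $s=s_0<\dots<s_n=t$, of
$$e^{\alpha\sum_it_i}\cdot\prod_i\theta_i(s_{i-1})\,g(t_i)e^{-\alpha t_i},\qquad t_i=\int_{s_{i-1}}^{s_i}\theta_i.$$
For $\varepsilon\le1/2$ the second factor is bounded. It exceeds a positive constant when all gaps $s_i-s_{i-1}$ are at least some $\ell$.

Regard the first factor as a weight, and suppose that $t-s\ge nJ\ell$ for an integer $J$. Then some gap is at least $J\ell$. Consider the set where gap $i$ is less than $\ell$ and gap $j$ is at least $J\ell$. Transferring the lengths $\ell,2\ell,\dots,J\ell$ from gap $j$ to gap $i$ gives $J$ disjoint translates of this set. Each transfer changes the logarithm of the weight by at most $2n|\alpha|\varepsilon J\ell$. For small $\varepsilon$, the configurations with a short gap therefore have relative weight at most $2n^2/J$. Choosing $J$ large, and then $\varepsilon$ small, makes the kernel positive for $t-s\ge nJ\ell$.

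For small $t-s$ the kernel is nonnegative, because $g\ge0$ near $0$. On the remaining compact range it converges uniformly to $g^{*n}(t-s)>0$ as $\varepsilon\to0$. ∎

## V. Prediction for a string of vehicles

### A. LPV formulation

Take the longitudinal model of [1] with the spacing feature active. Let $p_i$ be the deviation of vehicle $i$ from its position in uniform motion at the desired speed. Then
$$\ddot p_i=-\theta_{i,1}\dot p_i+\theta_{i,2}(\dot p_{i-1}-\dot p_i)+\theta_{i,3}(p_{i-1}-p_i-T_0\dot p_i),\tag{17}$$
where $T_0>0$ is the time gap. The parameters range over a box $\Pi$ with
$$0\le\underline\theta_1<\overline\theta_1,\qquad0\le\underline\theta_2\le\overline\theta_2,\qquad0<\underline\theta_3<\overline\theta_3.$$
Dropping the vehicle index and writing $\zeta(\theta)=\theta_1+\theta_2+T_0\theta_3$, we have
$$G_\theta(s)=\frac{\theta_2s+\theta_3}{s^2+\zeta s+\theta_3},\qquad T(\theta)=T_0+\frac{\theta_1}{\theta_3}.$$
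Let $W_N$ be the supremum of $|(p_N(t),\dot p_N(t))|$ over $t\ge0$, all parameter trajectories and all leaders with $p_0(0)=0$ and $|p_0|,|\dot p_0|\le1$. The followers start with zero deviations.

### B. Change of coordinates

For $\nu>0$, put $z_i=p_i+\dot p_i/\nu$. Then $\dot p_i=\nu(z_i-p_i)$ and $\dot z_i=f_{\theta_i}(p_i,z_i,p_{i-1},z_{i-1})$, where
$$f_\theta=\Big(\zeta-\nu-\frac{\theta_3}\nu\Big)(p_i-z_i)+\Big(\frac{\theta_3}\nu-\theta_2\Big)(p_{i-1}-z_i)+\theta_2(z_{i-1}-z_i).$$
These dynamics are cooperative exactly when $\nu$ belongs to
$$\mathcal J(\theta)=\{\nu>0:\ \nu^2-\zeta(\theta)\nu+\theta_3\le0,\ \ \theta_2\nu\le\theta_3\}.$$
Given initial intervals in these coordinates and leader bounds $\underline z_0(t)\le z_0(t)\le\overline z_0(t)$, consider the standard comparison predictor
$$\begin{aligned}\dot{\overline p}_i&=\nu(\overline z_i-\overline p_i),&\dot{\overline z}_i&=\max_{\theta\in\Pi}f_\theta(\overline p_i,\overline z_i,\overline p_{i-1},\overline z_{i-1}),\\ \dot{\underline p}_i&=\nu(\underline z_i-\underline p_i),&\dot{\underline z}_i&=\min_{\theta\in\Pi}f_\theta(\underline p_i,\underline z_i,\underline p_{i-1},\underline z_{i-1}).\end{aligned}\tag{18}$$
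The equations on the left are also used for $i=0$.

### C. Results

**Theorem 3.** *Consider (17) with a box $\Pi$ as above.*

*(i) If $\mathcal J(\theta)$ is empty for some $\theta\in\Pi$, then $W_N\ge c\gamma^N$ for some $c>0$ and $\gamma>1$.*

*(ii) If some $\nu$ belongs to $\mathcal J(\theta)$ for all $\theta\in\Pi$, then (18) gives the exact intervals of all $p_i$ and $z_i$, and $\sup_NW_N<\infty$.*

*(iii) Suppose that $2\overline\theta_2\le T_0\underline\theta_3$. Then case (ii) occurs if*
$$(\theta_1+\theta_2+T_0\theta_3)^2\ge4\theta_3\quad\text{for all }\theta\in\Pi,\tag{19}$$
*and case (i) occurs otherwise.*

*Proof.* (i) Choose $\beta>\max_\Pi\zeta$ and put $y_i=p_i+\dot p_i/\beta$. Take $x_i=(p_i,\dot p_i,p_{i-1})$, where the last component obeys $\dot p_{i-1}=\beta(y_{i-1}-p_{i-1})$. This brings (17) to the form (1), with $e=(1,0,1)^\top$ and the same $G_\theta$. The additional eigenvalue $-\beta$ lies to the left of the other two.

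Restrict $\Pi$ to a small box around the given $\theta$, so that Assumption 1 holds. Assumption 2 holds because $\theta_1$ varies. For $s\ne0$, one can choose $\theta_3$ with $\theta_2s+\theta_3\ne0$, and then $G_\theta(s)$ depends on $\theta_1$. This is Assumption 3.

If $\mathcal J(\theta)$ is empty, then either both poles are nonreal, or the zero $-\theta_3/\theta_2$ lies to the right of all eigenvalues. In both cases Theorem 2 gives $\gamma_*>1$. Finally, $|y_0|\le1$ implies $|p_0|\le1$ and $|\dot p_0|\le2\beta$. Hence $W_N\ge c\gamma_N\ge c\gamma_*^N$.

(ii) Both systems in (18) are Lipschitz and cooperative, so the comparison principle [18] gives the inclusion. The parameter $\theta_i$ enters only the equation for $z_i$. A measurable choice of maximizing or minimizing vertices therefore realizes each bound as a trajectory of (17), which proves exactness. Equal constant values of all the variables form an equilibrium. Comparison with these equilibria gives $|p_i|,|z_i|\le1+1/\nu$ for the leaders in the definition of $W_N$.

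(iii) If (19) fails, some $\mathcal J(\theta)$ is empty. Suppose that it holds. Let $\mathcal N(\theta)$ be the nonempty interval of those $\nu$ for which
$$\nu^2-(\theta_1+\theta_2)\nu+\theta_3(1-T_0\nu)\le0.$$
It contains $\mathcal N(\underline\theta_1,\underline\theta_2,\theta_3)$. For these smaller intervals, the value of the polynomial at $\nu=1/T_0$ does not depend on $\theta_3$. So either all of them contain $1/T_0$, or none does. In the second case they all lie on the same side of $1/T_0$, by continuity. They are then nested, because the polynomial is monotone in $\theta_3$ on that side.

Thus all the $\mathcal N(\theta)$ have a common point. Each has left endpoint at most $2\theta_3/\zeta\le2/T_0$. Their smallest common point $\nu$ therefore satisfies $\overline\theta_2\nu\le\underline\theta_3$, and it belongs to every $\mathcal J(\theta)$. ∎

**Remark 2.** Let $\theta_2=0$ and $\underline\theta_1=0$. The classical test $|G_\theta(\mathrm i\omega)|\le1$ requires $\underline\theta_3T_0^2\ge2$. By Theorem 3, the exact condition for uniformly bounded intervals is $\underline\theta_3T_0^2\ge4$, however small $\overline\theta_1>0$ and $\overline\theta_3-\underline\theta_3>0$ are.

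## VI. Conclusion

For strings of stable LPV agents with unit static gain and an uncertain time-varying lag, intervals bounded independently of the length can exist only if the string preserves order after filtering. Under a nondegeneracy condition this property is also sufficient, and dominant poles that are all oscillatory cause exponential growth which no predictor can remove. For the linear driver model with a moderate relative-speed gain, a Metzler change of coordinates exists exactly when uniformly bounded prediction is possible. Estimating the exponential rate in terms of the size of the uncertainty remains open.

## References

[1] E. Leurent, D. Efimov, T. Raïssi, and W. Perruquetti, "Interval prediction for continuous-time systems with parametric uncertainties," arXiv:1904.04727, 2019.

[2] D. Efimov and T. Raïssi, "Design of interval observers for uncertain dynamical systems," *Automation and Remote Control*, vol. 77, no. 2, 2016.

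[3] F. Mazenc and O. Bernard, "Interval observers for linear time-invariant systems with disturbances," *Automatica*, vol. 47, no. 1, 2011.

[4] T. Raïssi, D. Efimov, and A. Zolghadri, "Interval state estimation for a class of nonlinear systems," *IEEE Trans. Automatic Control*, vol. 57, no. 1, 2012.

[5] E. Leurent, D. Efimov, and O.-A. Maillard, "Robust-adaptive control of linear systems: beyond quadratic costs," arXiv:2002.10816, 2020.

[6] L. Bako and V. Andrieu, "On the tightest interval-valued state estimator for linear systems," arXiv:1805.04182, 2018.

[7] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Automatic Control*, vol. 41, no. 3, 1996.

[8] J. Ploeg, N. van de Wouw, and H. Nijmeijer, "$\mathcal L_p$ string stability of cascaded systems: application to vehicle platooning," *IEEE Trans. Control Systems Technology*, vol. 22, no. 2, 2014.

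[9] J. Lunze, "Adaptive cruise control with guaranteed collision avoidance," *IEEE Trans. Intelligent Transportation Systems*, vol. 20, no. 5, 2019.

[10] J. Monteil, G. Russo, and R. Shorten, "On $\mathcal L_\infty$ string stability of nonlinear bidirectional asymmetric heterogeneous platoon systems," arXiv:1801.07564, 2018.

[11] D. Theodosis, A. Samii, and N. Bekiaris-Liberis, "A nonlinear CTH-based adaptive cruise controller with safety and string stability guarantees," arXiv:2607.24228, 2026.

[12] V. Thomée, "Stability of difference schemes in the maximum-norm," *J. Differential Equations*, vol. 1, 1965.

[13] Yu. V. Linnik and I. V. Ostrovskii, *Decomposition of Random Variables and Vectors*. AMS, 1977.

[14] V. De Angelis, "Asymptotic expansions and positivity of coefficients for large powers of analytic functions," *Int. J. Math. Math. Sci.*, 2003.

[15] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, 2011.

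[16] R. D. Nussbaum, "Eigenvectors of nonlinear positive operators and the linear Krein–Rutman theorem," in *Fixed Point Theory*, Lecture Notes in Mathematics 886. Springer, 1981.

[17] W. Rudin, *Fourier Analysis on Groups*. Interscience, 1962.

[18] H. L. Smith, *Monotone Dynamical Systems*. AMS, 1995.
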